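# Joint Induction of the Effects of Actions: The Cost of Monotonic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otero showed that induction of one effect under inertia can be replaced by a Horn induction problem with the same solutions. We ask what this replacement costs when all effects are induced together, from narratives with a known initial state and missing instances afterwards. Auxiliary clauses may then have to be admitted in the hypothesis. With $f\ge2$ fluents and $a\ge3$ actions, their worst-case number is $f+\log(fa)$ up to an additive constant. For each individual problem, we characterize the number needed under any bound on ground size, up to a polynomial change of the bound. The same argument gives a size-bounded form of Markov's theorem on negations. We then study the problems that need no auxiliary clause when size is unlimited. With $N$ candidate laws and a single fluent, they can need $\log N-O(\log\log N)$ such clauses to reach polynomial size. With $k$ clauses, size $2^{O((k+1)N/2^k)}$ times a polynomial always suffices for them. Assuming exponentially inseparable NP-pairs with small formula verifiers, this exponent is optimal, and the threshold for polynomial size is $\log N-O(1)$.

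## 1 Preliminaries

The monotonic method of Otero [1] learns action laws under inertia by solving a Horn induction problem that has exactly the wanted solutions. It takes one effect at a time. An action description, however, is run with all its effects together, and the value that one law gives to an unobserved fluent is then read or overwritten by another. We ask whether this joint problem also has a monotonic version, and at what cost.

**Definition 1** (*Evidence*) A domain has finite sets $\mathcal F$ of fluents and $\mathcal A$ of actions. A *state* contains exactly one of $f,\neg f$ for each fluent. A narrative $(F,A)$ over situations $0,\dots,n$ has a consistent set $F$ of fluent literals at those situations and a set $A$ of action occurrences at $1,\dots,n$. The part $F_0$ at situation $0$ must be a state; any later instance may be missing. Evidence $\mathcal E$ is a finite set of narratives, of total length $\|\mathcal E\|$.

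**Definition 2** (*Laws*) For a fluent literal $e$, an action $a$ and a consistent set $P$ of fluent literals with $e\notin P$, the law $(e,a,P)$ is the clause

$$e(S)\leftarrow a(S),\ \mathit{prev}(S,PS),\ P(PS).$$

The set of all laws is $L$, and $N=|L|=4|\mathcal F||\mathcal A|3^{|\mathcal F|-1}$.

The condition $e\notin P$ excludes frame axioms. Persistence comes from the set $I$ of inertia axioms $e(S)\leftarrow \mathit{prev}(S,PS),e(PS),\mathit{not}\ \overline{e(S)}$, one for each literal.

**Definition 3** (*Joint Induction*) A set $H\subseteq L$ is a solution iff, for every narrative $(F,A)\in\mathcal E$, the program $I\cup F_0\cup A\cup H$, with $\mathit{prev}$ the successor relation, has a consistent answer set containing $F$. The set of solutions is $K$.

Say that action $a$ *fires* $e$ at state $\sigma$ if $H$ has a law $(e,a,P)$ with $P\subseteq\sigma$. The answer set is found by running the narrative. If complementary literals are fired, the run fails. Otherwise the fired literals hold next and the other fluents keep their values.

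Membership in $K$ therefore depends only on the *firing table* of $H$, which has one bit for each triple $(e,a,\sigma)$. There are $M=2|\mathcal F||\mathcal A|2^{|\mathcal F|}\le N$ bits, and each is a disjunction of conditions $C\in H$.

We identify sets with their characteristic vectors, and $|y|$ is the weight of a vector $y$. Circuits have constants, binary AND and OR gates, and NOT gates. Monotone circuits have no NOT gates. Simulating the runs gives a circuit of size $\mathrm{poly}(N,\|\mathcal E\|)$ that decides $K$ from the firing table. Each occurrence of poly denotes a fixed polynomial, and logarithms are binary.

**Definition 4** (*Monotonic Counterpart*) A counterpart with $k$ auxiliary clauses consists of finite sets $B$ and $Z$ of function-free Horn clauses with $|Z|=k$, sets $E^+,E^-$ of ground atoms, and a function-free Horn clause $\hat C$ for each $C\in L$. It must satisfy, for all $H\subseteq L$:

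> $H\in K$ iff for some $Y\subseteq Z$ the program $B\cup\hat H\cup Y$ is consistent, entails all of $E^+$ and entails none of $E^-$.

It is *one-to-one* if $Y$ is unique for each $H\in K$. Its *size* is the number of atom occurrences in the examples and in the ground instantiation of $B\cup\hat L\cup Z$.

The correspondence in [1] has $k=0$. Auxiliary clauses can be frame axioms or anything else. Our lower bounds allow arbitrary $\hat C$. Our constructions take $\hat C=C$, with $\neg f$ read as a separate predicate.

Call a family of sets *convex* if it contains every set that lies between two of its members. We will see that $k=0$ is possible exactly when $K$ is convex. Section 2 constructs counterparts, Section 3 characterizes those that exist within a given size, and Section 4 settles the worst case. Section 5 shows that convex problems can be almost as costly as any others.

## 2 Monotonic Method

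All our counterparts come from one kind of object.

**Definition 5** (*Grading*) A grading of order $t$ for a set $Q$ of Boolean vectors is a sequence of monotone functions $G_1\ge\dots\ge G_{2t}$ such that $y\in Q$ iff $\sum_iG_i(y)$ is odd. Its cost is the size of a monotone circuit computing all the $G_i$.

The order can always be increased by appending zero functions.

**Proposition 1.** (*Translation*)

a) *If $K$ has a grading of order $2^k$ and cost $s$, it has a one-to-one counterpart with $k$ auxiliary clauses and size $\mathrm{poly}(N,s,2^k)$.*

b) *If $K$ has a counterpart with $k$ auxiliary clauses and size $\mu$, then $K$ is a union of $2^k$ sets $U\setminus V$, with $U,V$ computed by monotone circuits of size $O(\mu^2)$.*

*Proof.* a) For each law $C=(e,a,P)$ take new constants $s_C,p_C$, and put the facts $\mathit{prev}(s_C,p_C)$, $a(s_C)$ and $P(p_C)$ in $B$. Then $e(s_C)$ is derived iff $H$ has a law $(e,a,P')$ with $P'\subseteq P$. Let $H^*$ be the set of laws $C$ for which this happens. It has the same firing table as $H$, so $H\in K$ iff $H^*\in K$.

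Write the circuit of the grading as Horn clauses, with one atom per gate and the atoms $e(s_C)$ as inputs. An atom $g_i$ is then derived iff $G_i(H^*)=1$.

Let $Z$ consist of $k$ new propositional facts. Read $Y\subseteq Z$ as a binary number, and let $j(Y)$ be $2^k-1$ minus that number. For each $Y$ add

$$\mathit{pos}\leftarrow g_{2j(Y)+1},\,Y\qquad\qquad \mathit{neg}\leftarrow g_{2j(Y)+2},\,Y.$$

Take $E^+=\{\mathit{pos}\}$ and $E^-=\{\mathit{neg}\}$. Subsets $Y'\subseteq Y$ have $j(Y')\ge j(Y)$, and the $G_i$ are nested. So $H\cup Y$ is a solution iff $\sum_iG_i(H^*)=2j(Y)+1$. Exactly one such $Y$ exists if $H\in K$, and none otherwise.

b) Fix $Y$. Forward chaining on the ground program ends within $\mu$ rounds. Each round is a monotone circuit of size $O(\mu)$ in the bits of $H$ and the atoms already derived. Let $U$ say that all of $E^+$ is derived, and let $V$ say that $\bot$ or some member of $E^-$ is derived. ■

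Gradings can be obtained by counting. The recursion below extends the pseudo-complements of Berkowitz [2].

**Proposition 2.** (*Bands*) *Let $Q\subseteq\{0,1\}^n$ have a circuit of size $s$. Suppose the weights of its members are covered by $t$ disjoint intervals of at most $w$ integers each, and the part of $Q$ in each interval is convex. Then $Q$ has a grading of order $t$ and cost $t\cdot\mathrm{poly}(s,n)\cdot\Lambda^2$, where $\Lambda=\sum_{i\le w}\binom ni$.*

*Proof.* Let $[a,b]$ be the $j$-th interval in increasing order and $Q_j$ the corresponding part of $Q$. Put $G_{2j-1}(y)=1$ iff $|y|>b$ or $y$ contains a member of $Q_j$. Put $G_{2j}(y)=1$ iff $G_{2j-1}(y)=1$ and $y\notin Q_j$.

The first function is monotone, and so is the second by convexity. Both are $0$ below weight $a$ and $1$ above weight $b$. Hence the sequence is nested and is a grading.

Let $G$ be either function. Trying all removals of fewer than $w$ elements gives a circuit for $G$ of size $\mathrm{poly}(s,n)\Lambda$. Push its negations to the inputs, so that $G(y)=C(y,\bar y)$ with $C$ monotone.

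For each set $W$ of at most $w$ coordinates we construct a monotone circuit $\Phi_W$ such that

- $\Phi_W(y)=1$ if $G(y)=1$ and $W\cap y=\emptyset$;
- $\Phi_W(y)=0$ if $G(y)=0$ and $W\subseteq y$.

For $|W|=w$ take the threshold function $[\,|y\cup W|>b\,]$, which works because $a+w>b$. For smaller $W$ take $C(y\cup W,z)$, where $z_i=0$ for $i\in W$ and $z_i=\Phi_{W\cup\{i\}}(y)$ otherwise.

In the first case, downward induction gives $z\ge\overline{y\cup W}$, so the output is at least $G(y\cup W)=1$. In the second, $y\cup W=y$ and $z\le\bar y$, so the output is at most $G(y)=0$. Thus $\Phi_\emptyset=G$. There are $\Lambda$ sets $W$, which gives the cost. ■

**Corollary 1.**

a) *Every joint problem has a one-to-one counterpart of size $\mathrm{poly}(N,\|\mathcal E\|)$ with $\lceil\log(|\mathcal F||\mathcal A|2^{|\mathcal F|}+1)\rceil$ auxiliary clauses.*

b) *If $K$ is convex and $2^k\le N$, it has a one-to-one counterpart with $k$ auxiliary clauses and size $\mathrm{poly}(N,\|\mathcal E\|)\cdot2^{O((k+1)N/2^k)}$.*

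*Proof.* a) Any subset of two consecutive weight levels is convex. Apply Prop. 2 to the tables that pass all the runs, with $w=2$ and $t=M/2+1$. Compose with the monotone map from $H$ to its table, and use Prop. 1.

b) Apply Prop. 2 to $K$ with $t=2^k$ and $w=\lceil(N+1)/2^k\rceil$. Then $\log\Lambda=O((k+1)w)$, and Prop. 1 applies. ■

## 3 Correspondence

A chain of hypotheses that leaves and reenters $K$ many times is an obstacle to a counterpart of any size. For small counterparts the obstacles are chains of distributions that only appear to increase. We show that there are no others.

**Definition 6** (*Apparent Chain*) For distributions on Boolean vectors, write $D\preceq_{s,\delta}D'$ if

$$\Pr_D[T=1]\le\Pr_{D'}[T=1]+\delta$$

for every monotone circuit $T$ of size at most $s$. Let $\delta_k=4^{-k-1}$ and $t=2^k$. An *$(s,k)$-chain* for $K$ is a sequence

$$D_0\preceq_{s,\delta_k}D_1\preceq_{s,\delta_k}\dots\preceq_{s,\delta_k}D_{2t}$$

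with $D_i$ supported inside $K$ for even $i$ and outside $K$ for odd $i$.

We use the following immediate properties of $\preceq$.

- It holds with error $0$ if the distributions can be coupled increasingly.
- It holds with error $\delta$ if their total variation distance is at most $\delta$.
- Errors add along a sequence.
- It is preserved by appending the same independent random block to both sides.
- It is preserved by *projections*, the maps whose output coordinates are constants or input coordinates.

**Proposition 3.** (*Alternative*) *Let $X_0,\dots,X_q\subseteq\{0,1\}^n$ be nonempty, and let $s\ge1$ and $0<\delta<1$. At least one of the following holds.*

a) *There are distributions $D_i$ on $X_i$ with $D_0\preceq_{s,\delta}\dots\preceq_{s,\delta}D_q$.*

b) *There are functions $G_1\ge\dots\ge G_q$, computed by a monotone circuit of size $\mathrm{poly}(s,n,q,1/\delta)$, such that $\ell(x)=\sum_iG_i(x)$ satisfies $x\notin X_{\ell(x)}$ for every $x$.*

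*Proof.* Consider the following finite game. One player chooses $(x_0,\dots,x_q)\in X_0\times\dots\times X_q$. The other chooses $i\in\{1,\dots,q\}$ and a monotone circuit $T$ of size at most $s$, and receives $T(x_{i-1})-T(x_i)$. If the value is at most $\delta$, the marginals of an optimal strategy for the first player give (a).

Otherwise, by the minimax theorem, the second player has a mixed strategy that earns more than $\delta$ against every tuple. Draw $J=\lceil2n(q+1)/\delta^2\rceil$ independent pairs $(i,T)$ from it. By Hoeffding's inequality, their total payoff against a fixed tuple is nonpositive with probability at most $e^{-n(q+1)}$. There are at most $2^{n(q+1)}$ tuples, so some sample has total payoff at least $1$ against all of them.

Let $\varphi_i$ be the integer sum of the sampled circuits with index $i$, and put $\varphi_0=\varphi_{q+1}=0$. The total payoff equals

$$\sum_{i=0}^q\big(\varphi_{i+1}(x_i)-\varphi_i(x_i)\big).$$

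The $x_i$ can be chosen independently of one another. Hence the minima $m_i=\min_{x\in X_i}(\varphi_{i+1}(x)-\varphi_i(x))$ satisfy $m_0+\dots+m_q\ge1$.

For $0\le i\le q+1$ define

$$T_i(x)=[\,\varphi_i(x)\ge m_0+\dots+m_{i-1}\,].$$

Then $T_0=1$ and $T_{q+1}=0$. For $x\in X_i$, the definition of $m_i$ shows that $T_i(x)=1$ implies $T_{i+1}(x)=1$.

Put $G_i=T_1\wedge\dots\wedge T_i$. For $\ell=\ell(x)$ we have $T_\ell(x)=1$ and $T_{\ell+1}(x)=0$, so $x\notin X_\ell$. A threshold of at most $J$ bits has a monotone circuit of size $O(J^2)$, which gives the size bound. ■

For $q=1$, case (b) is a small monotone circuit that accepts $X_0$ and rejects $X_1$.

**Proposition 4.** (*Correspondence*) *There is a constant $c$ such that the following hold for every joint problem and all $k,s,\mu$.*

a) *If there is a counterpart of size $\mu$ with at most $k$ auxiliary clauses, there is no $(c\mu^2,k)$-chain.*

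b) *If there is no $(s,k)$-chain, there is a one-to-one counterpart with $k$ auxiliary clauses and size $\mathrm{poly}(s,N,2^k)$.*

*Proof.* Let $t=2^k$ and $\delta=\delta_k$.

a) Suppose there is such a chain. Take one of the at most $t$ pairs $U,V$ of Prop. 1(b), and put $u_i=\Pr_{D_i}[U]$ and $v_i=\Pr_{D_i}[U\wedge V]$. For odd $i$ we have $u_i=v_i$, since $U\setminus V\subseteq K$.

Set $u_{-1}=0$ and $u_{2t+1}=1$. For even $i$,

$$u_i\le u_{i+1}+\delta\qquad\text{and}\qquad v_i\ge u_{i-1}-\delta,$$

where $\delta$ is not needed at the two ends of the chain. Telescoping gives

$$\sum_{i\text{ even}}(u_i-v_i)\le1+2t\delta.$$

The sets $U\setminus V$ cover $K$, and $t+1$ of the distributions are supported in $K$. Summing over the pairs gives $t+1\le t(1+2t\delta)=t+\tfrac12$, a contradiction.

b) If $K$ or its complement is empty, constants give a grading. Otherwise apply Prop. 3 with $q=2t$, taking $X_i=K$ for even $i$ and its complement for odd $i$. The condition $H\notin X_{\ell(H)}$ says that $H\in K$ iff $\ell(H)$ is odd. So the $G_i$ form a grading of order $t$, and Prop. 1(a) applies. ■

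Without a size bound, ordinary chains suffice. For nonempty $K$, let $\alpha(K)$ be the largest number of solutions on an increasing chain that alternates between solutions and nonsolutions. Thus $\alpha(K)=1$ iff $K$ is convex.

**Corollary 2.** *The least number of auxiliary clauses in a counterpart of any size is $\lceil\log\alpha(K)\rceil$.*

*Proof.* The lower bound is Prop. 4(a) for point masses.

For the upper bound we follow Markov [3]. Let $\ell(H)$ be the largest $q$ for which there are $H_1\subseteq\dots\subseteq H_q\subseteq H$ with $H_i\in K$ exactly for odd $i$. This function is monotone and at most $2\alpha(K)$. It is odd iff $H\in K$, since otherwise $H$ could be appended to the chain. Its thresholds form a grading of order $\alpha(K)$. ■

Markov's theorem says that a Boolean function can be computed with $k$ negations iff it drops from $1$ to $0$ fewer than $2^k$ times on every increasing chain. It places no bound on size. Prop. 3 yields a version that does.

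**Corollary 3.** *Let $g:\{0,1\}^n\to\{0,1\}$ and $t=2^k$. Consider sequences $D_0\preceq_{s,\delta_k}\dots\preceq_{s,\delta_k}D_{2t-1}$ on whose supports $g$ is alternately $1$ and $0$, starting with $1$.*

a) *If $g$ has a circuit of size $\mu$ with $k$ negations, there is no such sequence for some $s=O(\mu)$.*

b) *If there is no such sequence for $s$, then $g$ has a circuit of size $\mathrm{poly}(s,n,2^k)$ with $k$ negations.*

*Proof.* a) Replace the outputs of the NOT gates by a guess $z\in\{0,1\}^k$. Let $U_z$ say that the circuit outputs $1$ and every gate guessed $0$ has input $1$. Let $V_z$ say that some gate guessed $1$ has input $1$. Then $g^{-1}(1)=\bigcup_z(U_z\setminus V_z)$.

As in Prop. 4, each pair contributes at most $1+2t\delta_k$ to the even stages. The pair with $z=0$ has $V_z=0$, so $U_z$ vanishes at odd stages and contributes at most $t\delta_k$. Hence $t\le t-1+2t^2\delta_k=t-\frac12$, which is impossible.

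b) Assume $g$ is not constant. By Prop. 3, $g$ is the last binary digit of a function $\ell<2^{k+1}$ whose thresholds $G_i$ have small monotone circuits. Compute the digits of $\ell$ from the top. The digit of weight $2^p$ is the disjunction, over the possible contributions $v$ of the higher digits, of "they contribute $v$" and $G_{v+2^p}$. Only the $k$ leading digits need to be negated. ■

## 4 Example

Consider a gun with one fluent $ld$ and actions $l$ (load) and $u$ (unload). There are two narratives, and neither is observed at situation $1$:

$$(\{\neg ld(0),\neg ld(2)\},\{l(1),u(2)\}),\qquad(\{ld(0),ld(2)\},\{u(1),l(2)\}).$$

Let $C_1=(ld,l,\emptyset)$ and $C_2=(\neg ld,u,\emptyset)$. Both $\emptyset$ and $\{C_1,C_2\}$ are solutions, but $\{C_1\}$ is not, because it ends the first narrative with the gun loaded. So no Horn problem has exactly these solutions.

The example also shows that separately induced effects need not combine. In the sense of [1], $\{C_1\}$ is a solution for the effect $ld$ and $\emptyset$ is a solution for $\neg ld$. Their union is not a joint solution.

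Keep only these two laws for illustration, and let atoms $c_1,c_2$ detect them as in Prop. 1. One auxiliary fact $z$ is then enough, with background clauses

$$\mathit{pos}\leftarrow z.\qquad \mathit{pos}\leftarrow c_1,c_2.\qquad \mathit{neg}\leftarrow z,c_1.\qquad \mathit{neg}\leftarrow z,c_2.$$

The solutions are $\{z\}$ and $\{C_1,C_2\}$. The fact $z$ asserts that neither action has an effect.

A larger example matches Corollary 1(a). Call $(e,a,\sigma)$ a *change law* if $\sigma$ is a state. Such a law flips one fluent at one state, and change laws can give an action any transition map.

**Corollary 4.** *For $|\mathcal F|\ge2$ and $|\mathcal A|\ge3$, the worst-case number of auxiliary clauses is $|\mathcal F|+\log(|\mathcal F||\mathcal A|)+O(1)$. This holds both for unlimited size and for size $\mathrm{poly}(N,\|\mathcal E\|)$.*

*Proof.* The upper bound is Corollary 1(a). Let the fluents be $f_1,\dots,f_n$. Fix change laws under which an action $\mathit{add}$ replaces $f_1$ by $f_1\oplus f_2$ and an action $\mathit{rot}$ rotates $f_2,\dots,f_n$.

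For every other action $a$ and every state $\sigma$, take a narrative that starts at $\sigma$, executes $a$, and then repeats $\mathit{add},\mathit{rot}$ a total of $n-1$ times. Its only later observation is that $f_1$ finally equals the parity of $\sigma$.

Now add change laws for the other actions. The result is a solution iff each pair $(a,\sigma)$ has an even number of them. Adding them one at a time, in consecutive pairs, gives

$$\alpha(K)\ge1+\lfloor n/2\rfloor(|\mathcal A|-2)2^n\ge n|\mathcal A|2^n/9.$$

Corollary 2 completes the proof. ■

## 5 Extended Bounds for Convex Problems

A convex problem has a counterpart with no auxiliary clause, so one might hope that the monotonic method extends to it cheaply. We show that it does not. The first step is to encode formulas as evidence, without restricting the language of laws.

**Proposition 5.** (*Encoding*) *For a Boolean formula $\varphi$ in $V\ge1$ variables there is evidence with four fluents, $N=\Theta(V)$ and $\|\mathcal E\|=\mathrm{poly}(|\varphi|,V)$, such that:*

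a) *some projection $v\mapsto H(v)$ satisfies $H(v)\in K$ iff $\varphi(v)$;*

b) *if the models of $\varphi$ form an antichain, $K$ is convex;*

c) *if the models have at most $t\le V+1$ different weights, $K$ has a grading of order $t$ and cost $\mathrm{poly}(|\varphi|,V)$.*

*If $\varphi$ is a CNF, one fluent suffices.*

*Proof.* Call $H$ *conflict-free* if no action fires complementary literals at any state. Let $\mathit{ch}(H)$ be the part of its firing table with $e\notin\sigma$. For conflict-free $H$, this determines the transition map of each action. We arrange that

$$H\in K\iff H\text{ is conflict-free and }\mathit{ch}(H)=\mathit{enc}(v)\text{ for a model }v,\tag{1}$$

where $\mathit{enc}$ is a projection that copies each variable the same positive number of times.

*One fluent.* Write the states as $0,1$. Take an action $\tau$ and, for each variable $x$, actions $p_x,q_x,b_x$. Include the following narratives, observed only at their ends, with actions executed from left to right:

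$$0\xrightarrow{\tau}1,\quad1\xrightarrow{\tau}0,\quad1\xrightarrow{p_x}1,\quad0\xrightarrow{q_x}1,\quad0\xrightarrow{p_xb_x}0,\quad1\xrightarrow{q_xb_x}1.$$

The last two force $p_x(0)\ne q_x(1)$. Hence every action is executed at both states, and solutions are conflict-free. Exactly two possibilities remain.

| | $p_x$ | $q_x$ | $b_x$ |
|---|---|---|---|
| $x=0$ | identity | constant $1$ | identity |
| $x=1$ | constant $1$ | flip | flip |

The second row has the changes of the first and four more, so $\mathit{enc}$ copies $x$ four times.

The word $p_x$ sets the state to $1$ if $x=1$ and otherwise does nothing. The word $\tau q_x$ does the same for $x=0$. For each clause, concatenate the words of its literals into a narrative from $0$ to $1$. This gives (1).

*Four fluents.* Take three actions that generate all maps on the sixteen states, and fix their transitions by completely observed one-step narratives. Choose states $\sigma^*,\sigma^{**}$ that differ in one fluent.

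For each variable $x$, one-step narratives force an action $a_x$ to fix every state other than $\sigma^*$. One further narrative executes $a_x$ at $\sigma^*$ and observes that the other three fluents are unchanged. Thus $a_x$ has one free change, from $\sigma^*$ to $\sigma^{**}$, and we let it represent $x$. Again every action is executed at every state.

Name ten of the states $(i,b)$, for $1\le i\le5$ and $b\in\{0,1\}$. Conjugating $a_x$ by a permutation gives a word that moves $(i,0)$ to $(i,1)$ if $x=1$ and fixes everything else. Do this for all five $i$, and then apply $(i,b)\mapsto(\rho_b(i),0)$. The resulting word executes the instruction "apply permutation $\rho_x$" on five points.

By Barrington's theorem [4], applied after balancing $\varphi$, there is a sequence of $\mathrm{poly}(|\varphi|)$ such instructions whose product is a fixed 5-cycle when $\varphi$ holds and the identity otherwise. One narrative tests the image of $(1,0)$ under this sequence. This gives (1).

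*Consequences.* For (a), let $H(v)$ consist of the change laws listed by $\mathit{enc}(v)$. This set is conflict-free.

For (b), let $H\subseteq H'\subseteq H''$ with $H,H''\in K$. The models encoded by $H$ and $H''$ are comparable, hence equal. So $\mathit{ch}(H')=\mathit{ch}(H)$. Also $H'$ is conflict-free because $H''$ is.

For (c), apply Prop. 2 with $w=1$ to the encodings of the models, and compose with $\mathit{ch}$. Replace each $G_i$ by its disjunction with the monotone condition that $H$ has a conflict. ■

Our first lower bound is unconditional. It uses the theorem of Tardos [5]: for some $c_0>0$, there are monotone functions $g_n:\{0,1\}^n\to\{0,1\}$ with circuits of size $n^{O(1)}$ whose monotone circuits have size at least $2^{n^{c_0}}$ for all large $n$.

**Proposition 6.** (*One Fluent*) *There is $\varepsilon>0$ such that, for all large $n$ and $0\le k\le n^\varepsilon$, some joint problem with one fluent has the following properties.*

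- *It is convex, $2^kn\le N\le2^kn^{O(1)}$, and $\|\mathcal E\|=N^{O(1)}$.*
- *It has a one-to-one counterpart of size $N^{O(1)}$ with $k+1$ auxiliary clauses.*
- *Every counterpart with at most $k$ auxiliary clauses has size at least $2^{n^\varepsilon}$.*

*Proof.* Fix a small circuit for $g=g_n$. Let $\gamma(x)\in\{0,1\}^m$ list the complements of the bits of $x$, the gate values on $x$, and their complements. Then $|x|+|\gamma(x)|$ is constant and $\gamma(x)\ne1^m$. Define

$$\begin{aligned}\mathit{yes}(x)&=(0,x,\gamma(x),0^m)&&\text{for }g(x)=1,\\ \mathit{no}(x)&=(1,x,1^m,\gamma(x))&&\text{for }g(x)=0,\\ \mathit{mid}(x)&=(0,x,1^m,0^m)&&\text{for all }x.\end{aligned}$$

The yes and no vectors are the models of a 4-CNF of size $O(m)$, which checks each gate conditionally on the first bit. No mid vector is a model.

All yes vectors have one weight, and all no vectors have one larger weight. Moreover, $\mathit{yes}(x)\le\mathit{no}(y)$ would imply $x\le y$, contradicting the monotonicity of $g$. So the models form an antichain.

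Let $\varphi$ be the conjunction of $t=2^k$ copies on disjoint blocks of variables. Its models form an antichain with $t+1$ weights. Props. 5 and 1 give the first two properties.

Suppose there is a counterpart of size $\mu$ with at most $k$ auxiliary clauses, and put $s=c\mu^2$. Suppose also that $D\preceq_{s,\delta_k}D'$ for some $D$ on $g^{-1}(1)$ and $D'$ on $g^{-1}(0)$.

Let $D_{2j}$ have independent blocks, the first $j$ distributed as $\mathit{no}(D')$ and the rest as $\mathit{yes}(D)$. Obtain $D_{2j+1}$ by replacing block $j+1$ with $\mathit{mid}(D)$. We have

$$\mathit{yes}(D)\preceq_{s,0}\mathit{mid}(D)\preceq_{s,\delta_k}\mathit{mid}(D')\preceq_{s,0}\mathit{no}(D').$$

Applying $H(\cdot)$ therefore gives an $(s,k)$-chain, contrary to Prop. 4.

So no such $D,D'$ exist. By Prop. 3, $g$ has a monotone circuit of size $\mathrm{poly}(\mu,n,2^k)$. The last property follows for any fixed $\varepsilon<c_0$. ■

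Taking $k=\lfloor n^{\varepsilon/2}\rfloor$ gives $k=\log N-O(\log\log N)$ and size $N^{\Omega(\log N)}$.

The $\log\log N$ loss arises because each step of the chain uses up a whole block of variables. To remove it we reuse the variables, hiding a witness by adding only a few elements to a large set. This requires an exponential form of the assumption that inseparable NP-pairs exist [6].

**Definition 7** (*Inseparability Assumption*) There is $\beta>0$ such that, for all large $m$, there are formulas $\psi_0(u,\pi),\psi_1(u,\pi)$ of size $m^{O(1)}$, with $u,\pi\in\{0,1\}^m$, satisfying the following. The sets $\Pi_b=\{u:\exists\pi\ \psi_b(u,\pi)\}$ are disjoint, and every circuit accepting $\Pi_0$ and rejecting $\Pi_1$ has size at least $2^{\beta m}$.

For example, the assumption holds if there are binary linear codes, one of each large length, for which syndrome decoding below half the minimum distance needs circuits of exponential size. An instance is a syndrome together with a position, and the witness is the error vector.

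**Proposition 7.** (*Tight Trade-off*) *Under the inseparability assumption there is $w_0$ such that, for all $k\ge1$ and $w\ge w_0$, some joint problem with four fluents has the following properties.*

- *It is convex, $N=\Theta(w2^k)$, and $\|\mathcal E\|=N^{O(1)}$.*
- *It has a one-to-one counterpart of size $N^{O(1)}$ with $k$ auxiliary clauses.*
- *Every counterpart with fewer than $k$ auxiliary clauses has size $2^{\Omega(kw)}$.*

*Proof.* Take $w_0\ge32$, and put $m=\lfloor kw/12\rfloor$ and $\eta=2^{-3k-15}$. For $0\le i<k$ and $0\le j<2^k$ define

$$R_i=8w\max(2^{k-i},2^{\lceil k/2\rceil}),\qquad q_i(j)=R_i/4+w+2w\lfloor j/2^i\rfloor.$$

All the numbers $q_i(j)\pm w$ lie in $[R_i/4,R_i/2]$.

1\. (*Hiding a witness.*) Fix $i$ and write $R=R_i$. For $h:[R]\to\mathbb F_2^m$ and $r\subseteq[R]$, put $h(r)=\sum_{p\in r}h(p)$. Let $P_{q,\pi}$ be the uniform distribution on the $q$-sets with $h(r)=\pi$.

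We claim that some $h$ has the following property for every $q=q_i(j)$ and every $\pi$. The distribution $P_{q,\pi}$ is defined, and adding $w$ random elements to a sample, or removing $w$ random elements, gives a distribution within $\eta$ of uniform on sets of the new size.

This is the leftover hash argument [7]. Choose $h$ uniformly at random, and fix $q$, $\pi$ and one of the two directions. For a set $z$ of the new size, let $\lambda(z)$ be $2^m$ times the fraction of the $q$-sets comparable with $z$ that hash to $\pi$. The number of comparable $q$-sets is at least

$$\binom{R/4}{w}\ge\Big(\frac R{4w}\Big)^w\ge2^{w+kw/2}.$$

Their hashes are uniform and pairwise independent. Hence $\lambda(z)$ has mean $1$ and variance at most $2^{m-w-kw/2}$.

There are at most $2^{k+m+1}$ choices of $q$, $\pi$ and direction. Summing expectations over them shows that some $h$ satisfies, for all choices at once,

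$$\mathbb E_z|\lambda(z)-1|\le2^{k+1+3m/2-w/2-kw/4}\le\eta.$$

The mean $\bar\lambda=\mathbb E_z\lambda(z)$ is then positive, so $P_{q,\pi}$ is defined. The perturbed distribution has density $\lambda/\bar\lambda$ with respect to uniform. Its total variation distance from uniform is at most $\frac12(|1-\bar\lambda|+\mathbb E_z|\lambda-1|)\le\eta$. Call this hash $h_i$.

2\. (*The formula.*) Block $i$ has variables $u_i,u_i'\in\{0,1\}^m$ and $r_i\subseteq[R_i]$. The total number of variables is $2mk+\sum_iR_i=\Theta(w2^k)$.

Let $\varphi$ say that there is $j<2^k$, with binary digits $j_i$, such that for every $i$,

$$u_i'=\overline{u_i},\qquad|r_i|=q_i(j),\qquad\psi_{j_i}(u_i,h_i(r_i)).$$

Parity and counting have formulas of polynomial size, and so does $\varphi$.

Comparable models have the same $u_i$. Since $\Pi_0$ and $\Pi_1$ are disjoint, they have the same $j$ and hence the same weight. So the models form an antichain with at most $2^k$ weights. Props. 5 and 1 give the first two properties.

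3\. (*The chain.*) Suppose there is a counterpart of size $\mu$ with at most $k-1$ auxiliary clauses, and put $s=c\mu^2$. Suppose also that there are distributions $D^b$ on $\{(u,\bar u):u\in\Pi_b\}$ with $D^0\preceq_{s,\eta}D^1$.

On inputs $(u,\bar u)$, the negation of a monotone circuit is computed by a monotone circuit of the same size, by De Morgan's laws. Hence $D^1\preceq_{s,\eta}D^0$ as well.

Fix a witness $\pi(u)$ for each $u\in\Pi_0\cup\Pi_1$. In $D_{2j}$ the blocks are independent. Block $i$ draws $(u_i,u_i')$ from $D^{j_i}$ and then draws $r_i$ from $P_{q_i(j),\pi(u_i)}$, using the hash $h_i$. These vectors are models.

When $j$ increases by one, the distribution of block $i$ changes only if digit $j_i$ flips. In that case $q_i$ increases by $2w$. Obtain $D_{2j+1}$ from $D_{2j}$ by replacing $r_i$, in each such block, with an independent uniform set of size $q_i(j)+w$. Digit $0$ always flips, so $|r_0|$ has a forbidden value and these vectors are not models.

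By step 1, adding $w$ random elements in each changing block shows that $D_{2j}\preceq_{s,k\eta}D_{2j+1}$.

Next, in each changing block, replace $D^{j_i}$ by $D^{1-j_i}$. This costs error $\eta$, because $r_i$ is now independent of $u_i$. By step 1, the resulting block is within $\eta$ of the corresponding block of $D_{2j+2}$ with $w$ random elements removed. Therefore $D_{2j+1}\preceq_{s,2k\eta}D_{2j+2}$.

We have $2k\eta\le\delta_{k-1}$, and there are $2^k\ge2^{k-1}+1$ stages supported on models. Applying $H(\cdot)$ to an initial part gives an $(s,k-1)$-chain, contrary to Prop. 4.

So no such $D^0,D^1$ exist. By Prop. 3, the sets $\Pi_0,\Pi_1$ are separated by a circuit of size $\mathrm{poly}(\mu,m,2^k)$. This size is at least $2^{\beta m}$, which gives $\log\mu=\Omega(kw)$ once $w_0$ is large enough. ■

**Corollary 5.** *Consider convex joint problems with $\|\mathcal E\|=N^{O(1)}$. For every constant $d$, polynomial size is attainable with $\lceil\log N\rceil-d$ auxiliary clauses when $N$ is large. Under the inseparability assumption, $d$ cannot be replaced by any function tending to infinity, and the exponent in Corollary 1(b) is optimal up to a constant factor.*

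*Proof.* The first statement follows from Corollary 1(b). For $k-1$ clauses on the problems of Prop. 7, that corollary gives exponent $O(kw)$, which matches the lower bound. Letting $w$ tend to infinity sufficiently slowly with $k$ gives size $N^{\omega(1)}$ for any prescribed saving that tends to infinity. ■

## 6 Related Work and Discussion

Otero [1] gives the correspondence for one effect, including missing instances of the target fluent, and treats indirect effects in [8]. Amir and Chang [9] represent the action models consistent with partial observations by logical formulas, with no monotonicity requirement. Eshghi and Kowalski [10] replace negation as failure by abducible atoms and integrity constraints, with one new predicate for each negated one. To our knowledge, the least number of added hypotheses, and its dependence on size, have not been studied for induction.

Our tools come from circuit complexity. The unbounded case, Corollary 2, adapts Markov's theorem [3]; see also Blais et al. [11]. Corollary 1(a) combines pseudo-complements [2] with the counting idea of Berger codes [12], and parallels Fischer's bound on negations [13]. The case $q=1$ of Prop. 3 is the minimax argument known from the hard-core lemma [14]. The paired certificates in Prop. 6 follow the pattern of monotone interpolation [15].

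The closest quantitative results concern negations. Jukna [16] proved that monotone operators can need $\log n-O(\log\log n)$ negations to have polynomial size. Kardeş [17] proved this for single-output functions, and showed that any constant number of negations can be saved for monotone functions with small circuits. Sheshadri [18] obtained the lower bound $\log n-2\log\log n-O(1)$. Proposition 6 is the analogue of these bounds for induction, and we do not claim its numerical form as new.

Distributions have been used before to prove lower bounds on negations [18,19]. What Prop. 4 and Corollary 3 add is a converse, for every problem and every size bound: when no apparent chain exists, the monotone construction does. Proposition 7 removes the $\log\log N$ gap for convex problems under a stated assumption. It does not close that gap for monotone functions, and an unconditional version remains open.

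The results concern representation, with size measured after grounding. The number $N$ grows exponentially with the number of fluents, although it is linear in the number of actions throughout Section 5. A small counterpart does not by itself give an efficient learner: by the encoding in Prop. 5, deciding whether a joint solution exists is NP-hard with a single fluent.
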